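\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\rel}[1]{\xrightarrow{\,#1\,}}

\title{A short convergence proof for an accelerated iteration for
conjugate discrete-time algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conjugate Riccati equations $X=H\pm A^H\ol X(I+G\ol X)^{-1}A$, with $G$
and $H$ positive definite, can be solved by a three-term iteration of Lin and
Chiang. We give a short, self-contained proof of their theorem that this
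iteration yields the unique positive definite solution and, when $A$ is
nonsingular, the unique negative definite solution. For the minus sign we
assume, as they do, that two of the initial matrices are positive definite.
For the plus sign their spectral radius assumption is not needed. The proof
has two parts. One block elimination gives both the reduction to a standard
Riccati equation and the semigroup property. One inequality, which bounds the
error by a fixed multiple of the next increment, then gives existence,
uniqueness and convergence for both signs. The bounds for the accelerated
iteration of any integer order $r>1$ follow in a few lines.
\end{abstract}

\section{Introduction}

The discrete-time algebraic Riccati equation (DARE) $X=H+A^HX(I+GX)^{-1}A$ is
a basic equation of linear-quadratic control; see \cite{LR,Poloni}. This paper
concerns its two conjugate versions
\begin{equation}\label{eq:C}
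X=\cF_\pm(X):=H\pm A^H\ol X\,\Delta_{G,\ol X}\,A,
\qquad \Delta_{G,X}:=(I+GX)^{-1}.
\end{equation}
Throughout, $A,G,H\in\mathbb C^{n\times n}$, and $G$ and $H$ are Hermitian
positive definite. A solution is a Hermitian matrix $X$ for which $I+G\ol X$
is nonsingular and \eqref{eq:C} holds.

Lin and Chiang \cite{LC18} introduced the matrices
\begin{equation}\label{eq:init}
A_1=\ol A\Delta_{G,\ol H}A,\qquad
G_1=\ol G\pm\ol A\Delta_{G,\ol H}G\ol A^H,\qquad
H_1=H\pm A^H\ol H\Delta_{G,\ol H}A,
\end{equation}
and observed that substituting \eqref{eq:C} into itself produces the DARE
\begin{equation}\label{eq:D}
X=\cR(X):=H_1+A_1^HX\Delta_{G_1,X}A_1 .
\end{equation}
They solve it by the iteration
\begin{subequations}\label{eq:it}
\begin{align}
A_{k+1}&=A_1\Delta_{G_k,H_1}A_k,\\
G_{k+1}&=G_1+A_1\Delta_{G_k,H_1}G_kA_1^H,\label{eq:itG}\\
H_{k+1}&=H_k+A_k^HH_1\Delta_{G_k,H_1}A_k.\label{eq:itH}
\end{align}
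\end{subequations}
Their main theorem \cite[Theorem~3.3]{LC18} assumes that $A\ol A$ has spectral
radius less than one (plus sign), or that $G_1$ and $H_1$ are positive
definite (minus sign). It states that $\lim H_k$ is the unique positive
definite solution of \eqref{eq:C} and that, for nonsingular $A$,
$-(\lim G_k)^{-1}$ is the unique negative definite solution. It is accompanied
by a semigroup property of \eqref{eq:it} and by convergence bounds for an
accelerated iteration \cite[Theorems~3.1 and~4.1]{LC18}. We reprove all three
results.

The original proofs use a conjugate Stein equation, Schauder's fixed point
theorem, a uniqueness theorem of El-Sayed and Ran \cite{ER}, a long double
induction based on the Sherman--Morrison--Woodbury formula, and the eigenvalue
pairing of a symplectic pencil. The semigroup property was later reduced to an
associative law, verified through four further inverse identities
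\cite[Example~4.4]{LC20}. Weaker definiteness assumptions are treated in
\cite{Chiang,CF} by means of Stein operators. One can also handle \eqref{eq:D}
by quoting the general theory of stabilizing solutions \cite{LR}, or the
theorems that Riccati maps contract the Riemannian or the Thompson metric
\cite{Bougerol,LL}.

Our proof replaces these existence, uniqueness and contraction theorems by one
inequality. If $G_1$ and $H_1$ are positive definite, there is a constant $c$
such that the $k$-fold composition $\cR^{(k)}$ satisfies
\begin{equation}\label{eq:key}
0\le \cR^{(k)}(X)-H_k\le c\,(H_{k+1}-H_k)
\qquad\text{for all $X>0$ and $k\ge1$}.
\end{equation}
The case $k=1$ shows that the nondecreasing sequence $\{H_k\}$ is bounded, so
it converges. The right-hand side therefore tends to zero, and this gives
uniqueness.

The algebraic ideas that we use are classical. The product in
Section~\ref{sec:comp} is Redheffer's star product \cite{Redheffer}, applied
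to Riccati recursions by Friedlander, Kailath and Ljung \cite{FKL}. Its
description by the elimination of intermediate variables comes from that
theory; see \cite{Chu} for the corresponding semigroup of symplectic matrices.
The identities \eqref{eq:err} are the usual ones in the analysis of doubling
algorithms \cite{LX}. The passage to \eqref{eq:D} and the use of a dual
equation are due to \cite{LC18}. Bounding an error by the difference of
consecutive approximants is a familiar device for continued fractions
\cite{HP,JT}. What we add is the bound \eqref{eq:key}, which we have not seen
stated for this iteration, and the observation that with it the main theorem
needs no prior Riccati theory and no stability argument.

Section~\ref{sec:comp} contains the algebra. Section~\ref{sec:conv} proves
\eqref{eq:key} and the main theorem, Theorem~\ref{thm:main}.
Section~\ref{sec:acc} treats the accelerated iteration, and
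Section~\ref{sec:con} concludes.

We write $\ol M$, $M^H$, $\rho(M)$ and $\|M\|$ for the entrywise conjugate,
conjugate transpose, spectral radius and spectral norm of $M$. Inequalities
between Hermitian matrices refer to the Loewner order, which is preserved by
entrywise conjugation. We quote three textbook facts \cite{Bernstein}:
$0<X\le Y$ implies $Y^{-1}\le X^{-1}$; a nondecreasing sequence of Hermitian
matrices that is bounded above converges; and $\|M^k\|^{1/k}\to\rho(M)$
(Gelfand's formula). For Hermitian $X$ and $Y$ with $I+YX$ nonsingular,
\begin{equation}\label{eq:push}
\Delta_{Y,X}^H=\Delta_{X,Y},\qquad X\Delta_{Y,X}=\Delta_{X,Y}X .
\end{equation}
If $X,Y>0$, then $I+YX=(X^{-1}+Y)X$ is nonsingular and
\begin{equation}\label{eq:par}
X\Delta_{Y,X}=\Delta_{X,Y}X=(X^{-1}+Y)^{-1}>0 .
\end{equation}

\section{Composition properties}\label{sec:comp}

In this section we read \eqref{eq:init} and \eqref{eq:it} as compositions of
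linear relations. By a \emph{triple} we mean $p=(A_p,G_p,H_p)$, where the
three matrices are $n\times n$ and $G_p$, $H_p$ are Hermitian. The product of
two triples is defined when $\Delta=(I+G_pH_q)^{-1}$ exists, and is
\begin{equation}\label{eq:star}
p*q:=\bigl(A_q\Delta A_p,\;\; G_q+A_q\Delta G_pA_q^H,\;\;
H_p+A_p^HH_q\Delta A_p\bigr).
\end{equation}
This is again a triple, by \eqref{eq:push}. With $s_k:=(A_k,G_k,H_k)$, the
iteration \eqref{eq:it} reads $s_{k+1}=s_k*s_1$.

\subsection{The associative law}

To a triple $p$ we attach the following relation on
$\mathbb C^n\times\mathbb C^n$:
\begin{equation}\label{eq:rel}
(x,y)\rel{p}(x',y')\quad\Longleftrightarrow\quad
x'=A_px-G_py'\ \text{ and }\ y=H_px+A_p^Hy' .
\end{equation}
Since $x$ and $y'$ may be chosen freely, the relation determines the triple.

\begin{lemma}\label{lem:elim}
Let $p$ and $q$ be triples.
\begin{itemize}
\item[\rm(a)] The product $p*q$ is defined if and only if $z=0$ in every chain
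of the form $(0,y)\rel{p}z\rel{q}(x',0)$.
\item[\rm(b)] If $p*q$ is defined, then $(x,y)\rel{p*q}(x',y')$ if and only if
$(x,y)\rel{p}z\rel{q}(x',y')$ for some $z$.
\end{itemize}
\end{lemma}

\begin{proof}
A chain $(x,y)\rel{p}(u,v)\rel{q}(x',y')$ consists of the equations
\[
\begin{bmatrix}I&G_p\\-H_q&I\end{bmatrix}
\begin{bmatrix}u\\v\end{bmatrix}
=\begin{bmatrix}A_px\\A_q^Hy'\end{bmatrix},
\qquad x'=A_qu-G_qy',\qquad y=H_px+A_p^Hv .
\]
The last two only specify $x'$ and $y$, and the block matrix has determinant
$\det(I+G_pH_q)$. Taking $x=y'=0$ gives (a). When $\Delta$ exists, the block
system has the unique solution
\[
u=\Delta A_px-\Delta G_pA_q^Hy',\qquad v=H_q\Delta A_px+\Delta^HA_q^Hy' .
\]
With these values the last two equations become \eqref{eq:rel} for the triple
\eqref{eq:star}, which gives (b).
\end{proof}

\begin{lemma}\label{lem:assoc}
If $p*q$, $q*w$ and $(p*q)*w$ are defined, then $p*(q*w)$ is defined and
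equals $(p*q)*w$.
\end{lemma}

\begin{proof}
Let $(0,y)\rel{p}z\rel{q*w}(x',0)$. By Lemma~\ref{lem:elim}(b) there is a $z'$
with $z\rel{q}z'\rel{w}(x',0)$, and then $(0,y)\rel{p*q}z'$.
Lemma~\ref{lem:elim}(a), applied to $p*q$ and $w$, gives $z'=0$. Applied to
$p$ and $q$, it then gives $z=0$. Hence $p*(q*w)$ is defined. The two products
are equal because each has as its relation the composition of the relations of
$p$, $q$ and $w$.
\end{proof}

\subsection{The semigroup property and the reduction to \eqref{eq:D}}

The first consequence needs no definiteness of $G_1$ or $H_1$.

\begin{theorem}\label{thm:semi}
Suppose that \eqref{eq:it} is well defined for all $k$. Then, for all
$i,j\ge1$, the matrix $I+G_iH_j$ is nonsingular and $s_{i+j}=s_i*s_j$. In
particular,
\begin{equation}\label{eq:orbit}
H_{k+1}=\cR(H_k).
\end{equation}
\end{theorem}

\begin{proof}
The case $j=1$ is \eqref{eq:it}. If the claim holds for $j$, then by
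Lemma~\ref{lem:assoc} the product $s_i*s_{j+1}=s_i*(s_j*s_1)$ is defined and
equals $(s_i*s_j)*s_1=s_{i+j+1}$. Equation \eqref{eq:orbit} is the third
component of $s_{k+1}=s_1*s_k$.
\end{proof}

Next, put $\cR_p(X):=H_p+A_p^HX\Delta_{G_p,X}A_p$ for Hermitian $X$, so that
$\cR=\cR_{s_1}$. By \eqref{eq:star} we have $p*(0,0,X)=(0,0,\cR_p(X))$. Thus
Lemma~\ref{lem:assoc} with $w=(0,0,X)$ says that
\begin{equation}\label{eq:comp}
\cR_{p*q}(X)=\cR_p(\cR_q(X))
\end{equation}
whenever $\cR_q(X)$ and the left-hand side are defined.

\begin{corollary}\label{cor:maps}
Suppose that $G_1,H_1>0$. Then \eqref{eq:it} is well defined, with
$G_k\ge G_1$ and $H_{k+1}\ge H_k$ for all $k$. For every $X>0$,
\begin{align}
\cR(X)&=\cF_\pm(\cF_\pm(X)),\label{eq:square}\\
\cR^{(k)}(X)&=H_k+A_k^H(X^{-1}+G_k)^{-1}A_k.\label{eq:power}
\end{align}
\end{corollary}

\begin{proof}
The first assertion follows from \eqref{eq:par} by induction on $k$. For
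\eqref{eq:square}, take $p=(A,\pm G,H)$ and $q=(\ol A,\ol G,\pm\ol H)$ in
\eqref{eq:comp}. Directly from the definitions,
\[
p*q=s_1,\qquad \cR_q(X)=\pm\ol{\cF_\pm(X)},\qquad
\cR_p(\pm\ol W)=\cF_\pm(W).
\]
For \eqref{eq:power}, note that $\cR(X)>0$ and that \eqref{eq:comp} gives
$\cR_{s_{k+1}}(X)=\cR_{s_k}(\cR(X))$. By induction,
$\cR^{(k)}(X)=\cR_{s_k}(X)$, which is \eqref{eq:power} by \eqref{eq:par}.
\end{proof}

\section{Solvability and convergence analysis}\label{sec:conv}

We solve the standard equation \eqref{eq:D} first and then return to
\eqref{eq:C}.

\begin{lemma}\label{lem:key}
Suppose that $G_1,H_1>0$, and choose $c>1$ with $H_1^{-1}\le(c-1)G_1$. Then
\eqref{eq:key} holds, and $H_\infty:=\lim H_k$ exists and is the unique
positive definite solution of \eqref{eq:D}.
\end{lemma}

\begin{proof}
Since $G_k\ge G_1$, every $X>0$ satisfies
\[
H_1^{-1}+G_k\le c\,G_k\le c\,(X^{-1}+G_k).
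\]
Inverting, we obtain
\[
0\le A_k^H(X^{-1}+G_k)^{-1}A_k\le c\,A_k^H(H_1^{-1}+G_k)^{-1}A_k .
\]
By \eqref{eq:power} and \eqref{eq:itH}, this is \eqref{eq:key}.

Taking $k=1$ and $X=H_j$ gives $H_{j+1}=\cR(H_j)\le H_1+c(H_2-H_1)$ for all
$j$. So the nondecreasing sequence $\{H_j\}$ has a limit
$H_\infty\ge H_1>0$, and $H_\infty=\cR(H_\infty)$ by continuity. If $X>0$ is
any solution of \eqref{eq:D}, then \eqref{eq:key} reads
$0\le X-H_k\le c(H_{k+1}-H_k)$. Letting $k\to\infty$ gives $X=H_\infty$.
\end{proof}

\begin{lemma}\label{lem:pos}
Suppose that $G_1,H_1>0$. Then $H_\infty$ is the unique positive definite
solution of \eqref{eq:C}.
\end{lemma}

\begin{proof}
By \eqref{eq:square}, a positive definite solution of \eqref{eq:C} solves
\eqref{eq:D}, so it can only be $H_\infty$. Put $W=\cF_\pm(H_\infty)$, so that
$\cF_\pm(W)=H_\infty$. It is enough to show that $W>0$, for then
$\cR(W)=\cF_\pm(H_\infty)=W$, and Lemma~\ref{lem:key} gives $W=H_\infty$.

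For the plus sign, $W\ge H>0$. For the minus sign, the formula
$\cF_-(X)=H-A^H(\ol X^{\,-1}+G)^{-1}A$ shows that
\[
H_1=\cF_-(H)\le\cF_-(X)\le H\qquad\text{whenever }0<X\le H .
\]
Thus the closed set $\{X: H_1\le X\le H\}$ contains $H_1$ and is mapped into
itself by $\cF_-$. By \eqref{eq:orbit} and \eqref{eq:square} it contains every
$H_k$, hence $H_\infty$, and hence $W$. So $W\ge H_1>0$.
\end{proof}

Applying this lemma to \eqref{eq:C} and to its dual gives the main theorem.

\begin{theorem}\label{thm:main}
Let $A\in\mathbb C^{n\times n}$ and $G,H>0$. Take either the plus sign in
\eqref{eq:C} and \eqref{eq:init}, or the minus sign together with the
assumption $G_1,H_1>0$. Then \eqref{eq:it} is well defined, the limits
$H_\infty=\lim H_k$ and $G_\infty=\lim G_k$ exist and are positive definite,
and
\begin{itemize}
\item[\rm(a)] $H_\infty$ is the unique positive definite solution of
\eqref{eq:C};
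\item[\rm(b)] if $A$ is nonsingular, $-G_\infty^{-1}$ is the unique negative
definite solution of \eqref{eq:C}.
\end{itemize}
\end{theorem}

\begin{proof}
For the plus sign, \eqref{eq:par} gives $G_1\ge\ol G>0$ and $H_1\ge H>0$. So
Corollary~\ref{cor:maps} and Lemmas~\ref{lem:key} and~\ref{lem:pos} apply in
both cases, and (a) follows.

Now replace the coefficients $(A,G,H)$ by $(\ol A^H,\ol H,\ol G)$, keeping the
sign. For $Z>0$, the resulting equation \eqref{eq:C} reads, after conjugation,
\begin{equation}\label{eq:dual}
\ol Z-G=\pm A(Z^{-1}+H)^{-1}A^H .
\end{equation}
By \eqref{eq:push}, its initial triple \eqref{eq:init} is $(A_1^H,H_1,G_1)$.
Its sequence \eqref{eq:orbit} therefore starts at $G_1$ and is generated by
$Z\mapsto G_1+A_1\Delta_{Z,H_1}ZA_1^H$. By \eqref{eq:itG}, this sequence is
$\{G_k\}$. Lemmas~\ref{lem:key} and~\ref{lem:pos} show that $G_\infty$ exists
and is the unique positive definite solution of \eqref{eq:dual}.

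Finally, write a negative definite matrix as $X=-Z^{-1}$ with $Z>0$. Then
$I+G\ol X=(\ol Z-G)\ol Z^{\,-1}$. Hence $X$ solves \eqref{eq:C} if and only if
$\ol Z-G$ is nonsingular and
\begin{equation}\label{eq:neg}
Z^{-1}+H=\pm A^H(\ol Z-G)^{-1}A .
\end{equation}
For nonsingular $A$, inverting both sides shows that this condition is
equivalent to \eqref{eq:dual}, and (b) follows.
\end{proof}

\begin{remark}
If $A$ is singular, there is no negative definite solution, because the
left-hand side of \eqref{eq:neg} is positive definite. The assumption
$\rho(A\ol A)<1$ made in \cite{LC18} for the plus sign was not used. That the
positive definite solution exists without it agrees with the known control
theory, since $G>0$ makes the underlying system controllable; see the
introduction of \cite{CF}.
\end{remark}

\section{The accelerated iteration}\label{sec:acc}

In the notation \eqref{eq:star}, the method of \cite[Algorithm~4.1]{LC18}
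takes the following form. For $r=2$ it is the structure-preserving doubling
algorithm \cite{LX}.

\begin{algorithm}\label{alg}
Fix an integer $r>1$ and set $\widehat s_0=s_1$. For $k=1,2,\dots$, compute
\[
t_1=\widehat s_{k-1},\qquad
t_{\ell+1}=\widehat s_{k-1}*t_\ell\quad(1\le\ell<r),\qquad
\widehat s_k=(\widehat A_k,\widehat G_k,\widehat H_k):=t_r .
\]
\end{algorithm}

By Theorem~\ref{thm:semi}, the algorithm is well defined whenever
\eqref{eq:it} is, and $\widehat s_k=s_{r^k}$. As in \cite[Theorem~4.1]{LC18},
we state its speed for any convergent sequence for which the matrix $T_1$
below is defined.

\begin{theorem}\label{thm:rate}
Suppose that \eqref{eq:it} is well defined, that $G_k\to G_\infty$ and
$H_k\to H_\infty$, and that $I+G_1H_\infty$ is nonsingular. Put
$T_1=\Delta_{G_1,H_\infty}A_1$. Then
\begin{gather*}
\limsup_{k\to\infty}\|\widehat A_k\|^{1/r^k}\le\rho(T_1),\\
\limsup_{k\to\infty}\|G_\infty-\widehat G_k\|^{1/r^k}\le\rho(T_1)^2,\qquad
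\limsup_{k\to\infty}\|H_\infty-\widehat H_k\|^{1/r^k}\le\rho(T_1)^2 .
\end{gather*}
Under the assumptions of Theorem~\ref{thm:main}, these hypotheses hold and
$\rho(T_1)<1$, so Algorithm~\ref{alg} converges with R-order at least $r$.
\end{theorem}

\begin{proof}
The definition of $T_1$ and the limit of \eqref{eq:orbit} give
\[
T_1=A_1-G_1H_\infty T_1,\qquad H_\infty=H_1+A_1^HH_\infty T_1 .
\]
These say that $(x,H_\infty x)\rel{s_1}(T_1x,H_\infty T_1x)$ for every $x$.
Joining $k$ such steps by Lemma~\ref{lem:elim}(b), we get
$(x,H_\infty x)\rel{s_k}(T_1^kx,H_\infty T_1^kx)$, that is,
\begin{equation}\label{eq:err}
A_k=(I+G_kH_\infty)T_1^k,\qquad H_\infty-H_k=A_k^HH_\infty T_1^k .
\end{equation}
Let $\theta>\rho(T_1)$. By Gelfand's formula $T_1^k=O(\theta^k)$, so
$A_k=O(\theta^k)$ and $H_\infty-H_k=O(\theta^{2k})$. The matrices
$\Delta_{G_1,H_k}$ converge, so the second component of $s_{k+1}=s_1*s_k$
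gives
\[
G_{k+1}-G_k=A_k\Delta_{G_1,H_k}G_1A_k^H=O(\theta^{2k}).
\]
Hence $G_\infty-G_k=O(\theta^{2k})$, by summing a geometric series if
$\theta<1$, and by the boundedness of $\{G_k\}$ if $\theta\ge1$. Replacing $k$
by $r^k$ and letting $\theta$ decrease to $\rho(T_1)$ proves the three bounds.

In the setting of Theorem~\ref{thm:main} the limits exist, and $G_k$ and
$H_\infty$ are positive definite. So $T_1$ is defined, and \eqref{eq:err}
gives
\[
H_\infty-H_k=(T_1^k)^H(H_\infty+H_\infty G_kH_\infty)T_1^k
\ge(T_1^k)^HH_\infty T_1^k .
\]
The left-hand side tends to zero. Therefore $T_1^k\to0$ and $\rho(T_1)<1$.
\end{proof}

\begin{remark}
Under the assumptions of Theorem~\ref{thm:main}, the inequality
\eqref{eq:key} also bounds the error by the residual. In Lemma~\ref{lem:key}
one may take $c=1+1/\mu$, where $\mu>0$ is the smallest eigenvalue of
$H_1^{1/2}G_1H_1^{1/2}$. Setting $X=H_\infty$ and using \eqref{eq:orbit}, we
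obtain
\[
0\le H_\infty-\widehat H_k\le
\Bigl(1+\frac1\mu\Bigr)\bigl(\cR(\widehat H_k)-\widehat H_k\bigr).
\]
The constant depends only on the initial matrices.
\end{remark}

\section{Conclusion}\label{sec:con}

The convergence theorem, the semigroup property and the rate bounds of
\cite{LC18} rest on two facts. The iteration \eqref{eq:it} composes linear
relations, and, when $G_1,H_1>0$, the error of $H_k$ is at most a fixed
multiple of its next increment. The first fact replaces the inductions with
the Sherman--Morrison--Woodbury formula. The second replaces the separate
existence and uniqueness arguments for the two signs. Since the error of $G_k$
is estimated from its increments, the spectral analysis of the symplectic
pencil is not needed either.

\end{document}
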